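# The Imprecision Penalty of Credal Classifiers with $m$ Heads: Optimal Dependence on the Logit Range

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal label is a convex set of label distributions. When such labels contain the true distribution, Wang and Chau (2026) bound the excess cross-entropy risk of a two-head classifier by statistical terms plus $L\bar d$. Here $L$ bounds the logit range of the heads and $\bar d$ is the mean total-variation diameter of the labels. We determine, to leading order in $L$, how far the coefficient $L$ can be lowered in a high-probability guarantee when $m$ heads are chosen freely from the comparison class.

With $K\ge3$ classes, no learner that predicts a mixture of two heads can lower it at all. We construct a classifier that instead rewards its heads for disagreeing on imprecise labels, and converts their disagreement into a probability floor for every class. For all $m\ge2$ and credal labels of any shape, its coefficient is at most $L/(m+1)+\log(2mK^3)$. No function of $m$ heads achieves a coefficient below $L/(m+1)$. We also find the optimal leading constants for mixtures of any size, for guarantees in expectation, and for unbounded logits at a small, known imprecision level.

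## 1 Introduction

An annotation often constrains the label distribution of an input without determining it. More data annotated in the same way need not remove this ambiguity. A risk bound for such supervision therefore contains a term that survives as the sample grows, and this term measures what the imprecision costs.

Wang and Chau (2026) bound this cost for their *pessimistic–optimistic credal classifier* (POCC). One head minimises the worst-case loss over the credal label, a second minimises the best-case loss, and the prediction is their average. The surviving term is $L\bar d$. A single pessimistic head already achieves the same term, so the bound does not say whether a second head can help, or how much further heads could add.

We answer this question up to an additive logarithmic term. One head must pay $L\bar d$. Two heads can pay about $L\bar d/3$, and $m\ge2$ heads about $L\bar d/(m+1)$, and these constants are optimal. For $K\ge3$, reaching $L/3$ requires changing both parts of POCC. Its trained heads pay $L$ however they are combined, and a mixture of two heads pays $L$ however they are trained.

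Our construction, the *floored-pool credal classifier*, uses disagreement in the prediction itself. When heads disagree, their geometric mean has total mass below one. The missing mass can protect every class, including classes that all heads consider unlikely, without exceeding the average loss of the heads. A comparator can then gain substantially from the imprecision only where it alone disagrees with all $m$ heads. An exchange argument limits this gain to a $1/(m+1)$ share.

All results concern cross-entropy, labels that contain the true distribution, and heads chosen freely from the comparison class. Our contributions are:

- **A classifier with a smaller penalty for large $L$.** We give an explicit training loss and readout, with a finite-sample bound whose imprecision coefficient is $L/(m+1)+\log(2mK^3)$ for $m\ge2$ (Theorem 4).

- **A matching lower bound for every readout.** No $m$-head learner guarantees a coefficient below $L/(m+1)$ with high probability, even when the class contains the true distribution. We also find the optimal leading constant in expectation, which is $1/4$ for two heads, and treat unbounded logits (Theorems 5 and 8).

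- **The cost of averaging and of endpoint training.** For mixtures, the optimal high-probability coefficient is exactly $L$ when $m<K$, and $\frac{K-1}{m+1}L+O(K\log m)$ when $m\ge K$. POCC's heads pay $L$ under every readout (Theorem 6 and Proposition 7).

## 2 Background

**Classification with Credal Labels.** Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, let $\Delta$ be the probability simplex on $\mathcal Y$, and let $e_k$ be its $k$-th vertex. Logarithms are natural. The loss of a prediction $p$ against a target $q$ is $\ell(p,q)=-\sum_kq_k\log p_k$.

Inputs have law $P_X$ and true label distribution $p_0(x)$. The risk of a predictor $g$, and its excess over a class $\mathcal F$, are
$$
R_0(g)=\mathbb E\,\ell(g(X),p_0(X)),\qquad \mathcal E(g)=R_0(g)-\inf_{f\in\mathcal F}R_0(f).
$$
The learner observes $(X_s,Q(X_s))$ for independent $X_1,\dots,X_n\sim P_X$. Here $Q$ is a fixed measurable map into the non-empty closed convex subsets of $\Delta$.

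For one such set, also written $Q$, let $d(Q)$ be its total-variation diameter and let $\underline Q(A)=\min_{q\in Q}q(A)$ be its lower probability. Then
$$
\underline Q(A)\le q(A)\le \underline Q(A)+d(Q)\qquad(q\in Q,\ A\subseteq\mathcal Y).\tag{1}
$$
We write $\bar d=\mathbb E\,d(Q(X))$. The class $\mathcal F$ has *range $L$* if its predictions are positive and $\max_k\log f_k(x)-\min_k\log f_k(x)\le L$ for all $f$ and $x$. Every classwise loss $-\log f_k(x)$ is then at most $L+\log K$.

**The Guarantee for POCC.** Suppose that $p_0(x)\in Q(x)$ almost surely, that both heads vary over a class $\mathcal F$ of range $L$, and that losses are at most $B$. Wang and Chau prove that, with probability at least $1-\delta$, their averaged predictor satisfies
$$
\mathcal E\le 4\mathfrak R_n+2B\sqrt{\frac{\log(2/\delta)}{2n}}+\eta_n+L\bar d.\tag{2}
$$
Here $\mathfrak R_n$ is the expected absolute Rademacher complexity of their loss class and $\eta_n$ is the optimisation error. We know of no earlier lower bound for (2), or any version whose last term improves with the number of heads.

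**Disagreement between Predictors.** Closest in spirit to our construction is the Rejectron algorithm of Goldwasser et al. (2020). It collects classifiers that agree on labelled data and disagree on unlabelled data, and abstains unless they are unanimous. In our problem the predictor cannot abstain, disagreement occurs at every scale of probability, and labels can have any shape. Appendix A gives further credit.

## 3 Learning with Several Heads

We first specify what it means to predict with $m$ heads.

**Definition 1 (Head Learners).** Given $\mathcal F$ and the sample, an *$m$-head learner* returns heads $f_1,\dots,f_m\in\mathcal F$ and a *readout* $\Psi$ mapping $m$ probability vectors to one. It predicts $\Psi(f_1(x),\dots,f_m(x))$. A *mixture learner* instead returns $m$ heads and any predictor $g$ with $g(x)\in\operatorname{conv}\{f_1(x),\dots,f_m(x)\}$ for all $x$. Both may use randomness in training.

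Readouts include averaging, logit averaging, temperature scaling, smoothing and learned stacking. Mixture learners include every rule for selecting a point from POCC's predictive credal set, which is the segment between its heads.

### 3.1 Floored-Pool Credal Classifier

**Contested Levels.** Fix $m\ge2$. For a positive prediction $p$ and a level $t\ge0$, let
$$
A_p(t)=\{k:-\log p_k>t\},\qquad\text{so that}\qquad \ell(p,q)=\int_0^\infty q(A_p(t))\,dt .
$$
Replacing $q$ by the lower probability gives the lower Choquet integral of the loss (Choquet, 1954):
$$
\lambda_Q(p)=\int_0^\infty \underline Q(A_p(t))\,dt .
$$
A level is *contested* in a tuple $S=(p_1,p_2,\dots)$ if the sets $A_{p_i}(t)$ are not all equal. The *spread* of $S$ is the total length of its contested levels:
$$
\sigma(S)=\Big|\bigcup_{k=1}^K\big[\min_i(-\log p_{ik}),\ \max_i(-\log p_{ik})\big)\Big| .
$$
Because this is a union, a level counts once however many classes contest it. This is what keeps $K$ out of the leading constant.

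**Architecture and Training.** The loss of head outputs $S=(p_1,\dots,p_m)$ on a label $Q$ is
$$
j_Q(S)=\frac1m\sum_{i=1}^m\lambda_Q(p_i)-\frac{d(Q)}{m+1}\,\sigma(S).\tag{3}
$$
Training minimises
$$
\widehat J_n(f_1,\dots,f_m)=\frac1n\sum_{s=1}^n j_{Q(X_s)}\big(f_1(X_s),\dots,f_m(X_s)\big)
$$
over $\mathcal F^m$. On a precise label, (3) is the average cross-entropy of the heads. On an imprecise label, spread is rewarded in proportion to the diameter.

**Prediction.** The *floored pool* raises all head probabilities to a common floor and takes their geometric mean:
$$
\operatorname{Pool}(S)_k=\prod_{i=1}^m\max\{p_{ik},\gamma\}^{1/m}.\tag{4}
$$
The floor $\gamma$ is the largest number for which these coordinates sum to one.

This floor exists and is positive. The sum is continuous and non-decreasing in $\gamma$, is at most one at $\gamma=\min_{i,k}p_{ik}$ by the AM–GM inequality, and is at least $K\gamma$. If the heads agree, the pool returns their common prediction. Neither (3) nor (4) uses $L$, and no label is needed at test time.

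### 3.2 A Closed Form for Practical Credal Labels

Following Lienen and Hüllermeier (2021), Wang and Chau take the most probable class $y$ of a reference distribution, with probability $\alpha$, and use the label
$$
Q_{\alpha,y}=\{q\in\Delta:q_y\ge\alpha\},\qquad d(Q_{\alpha,y})=1-\alpha.\tag{5}
$$

**Proposition 2 (Closed-Form Head Loss).** *For $Q=Q_{\alpha,y}$,*
$$
\lambda_Q(p)=-\alpha\log p_y-(1-\alpha)\log\max_kp_k=\min_{q\in Q}\ell(p,q).
$$

For these labels, our two-head classifier consists of two optimistic heads, with the reward $(1-\alpha)\sigma/3$ for disagreeing. The proof is in Appendix B.1.

## 4 Learning Guarantees

**Valid Supervision.** As in (2), we assume throughout that the labels never exclude the truth.

**Assumption 3 (Coverage).** $p_0(x)\in Q(x)$ for $P_X$-almost every $x$.

**Generalisation of the Pooled Predictor.** Let $\mathcal J$ be the class of functions $x\mapsto j_{Q(x)}(f_1(x),\dots,f_m(x))$ with $f_i\in\mathcal F$. With independent uniform signs $\xi_s$, its Rademacher complexity is
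$$
\mathfrak R_n(\mathcal J)=\mathbb E\sup_{j\in\mathcal J}\Big|\frac1n\sum_{s=1}^n\xi_sj(X_s)\Big| .
$$

**Theorem 4 (Generalisation with $m$ Heads).** *Let $m\ge2$. Assume coverage, and that every classwise loss in $\mathcal F$ is at most $B$. Suppose that replacing any one trained head by a member of $\mathcal F$ lowers $\widehat J_n$ by at most $\eta_n$. Then, with probability at least $1-\delta$, the floored pool $\widehat g$ of the trained heads satisfies*
$$
\mathcal E(\widehat g)\le m\Big(4\mathfrak R_n(\mathcal J)+3B\sqrt{\frac{\log(2/\delta)}{2n}}+\eta_n\Big)+\Big(\frac{B}{m+1}+\log(2mK^2)\Big)\bar d.\tag{6}
$$
*If $\mathcal F$ has range $L$, we may take $B=L+\log K$, and the last term is at most*
$$
\Big(\frac{L}{m+1}+c_{m,K}\Big)\bar d,\qquad c_{m,K}:=\log(2mK^3).
$$

The class need not be convex, finite or well specified. The proof, in Appendix B.2, compares the pool with a comparator level by level. Contested levels cost at most $\log(2mK^2)$ times the label diameter, because the floor removes the rest of them. At an uncontested level, imprecision matters only if the comparator is the sole dissenter among $m+1$ predictors. Each level has at most one sole dissenter, and stability under replacing a head turns this fact into the factor $1/(m+1)$.

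**Comparison with POCC.** With two heads, the coefficient improves on (2) once $L>\frac32\log(4K^3)$, for example when $K=10$ and $L\ge13$. With $m=\lceil L\rceil\ge2$ heads it is $O(\log(KL))$, whatever the size of $\mathcal F$.

The statistical terms carry a factor $m$ and refer to a different loss class. That loss is $1$-Lipschitz in each of the $mK$ log-probabilities, since moving one of them changes the sets $A_{p_i}(t)$ only at the levels it crosses. For finite $\mathcal F$, Massart's lemma gives $\mathfrak R_n(\mathcal J)\le B\sqrt{2\log(2|\mathcal F|^m)/n}$.

## 5 Lower Bounds

**Optimal Coefficients.** A *finite problem* consists of a finite input space, a finite class $\mathcal F$, and $(P_X,Q,p_0)$ satisfying coverage. Let $\Pi_m(K,L)$ be the infimum of all $c$ for which some $m$-head learner satisfies
$$
\mathbb P(\mathcal E>c\,\bar d+\zeta)\to0\qquad(n\to\infty)
$$
for every $\zeta>0$ and every finite problem of range $L$. Any bound of the form (2) or (6) implies such a statement.

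Define $\Pi^{\rm mix}_m$ in the same way for mixture learners. Define $\Pi^{\mathbb E}_m$ for $m$-head learners by the requirement $\limsup_n\mathbb E\,\mathcal E\le c\,\bar d$. All lower bounds below hold even for learners that know $P_X$ and $Q$.

**Theorem 5 (Arbitrary Readouts).** *Let $K\ge2$ and $0<L<\infty$. Then $\Pi_1=L$. For $m\ge2$,*
$$
\frac{L}{m+1}\le\Pi_m\le\frac{L}{m+1}+c_{m,K},\qquad \beta_mL\le\Pi_m^{\mathbb E}\le\beta_mL+c_{m,K},
$$
*where $\beta_m=\max_{0\le s\le1}\{s^m(1-s)+s(1-s)^m\}$. The lower bounds already hold on problems with $p_0\in\mathcal F$.*

Here $\beta_2=1/4$ and $\beta_m\ge1/(e(m+1))$. Settling for a guarantee in expectation therefore improves the leading constant by at most a factor $e$.

**Mixtures.** Predicting inside the convex hull of the heads is more costly.

**Theorem 6 (Mixture Learners).** *Let $K\ge2$ and $0<L<\infty$. If $m<K$, then $\Pi_m^{\rm mix}=L$. If $m\ge K$, then*
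$$
\frac{K-1}{m+1}L\le\Pi_m^{\rm mix}\le\frac{K-1}{m+1}L+(K+1)\log m .
$$
*The upper bounds are achieved by plain averaging.*

In particular, the coefficient in (2) is exactly optimal for two-head mixtures when $K\ge3$.

**Endpoint Training.** A better readout alone does not improve POCC's worst case.

**Proposition 7 (POCC's Heads).** *Let $K\ge2$ and $0<c<L<\infty$. There is a finite problem of range $L$, with $|\mathcal F|=2$ and $p_0\in\mathcal F$, on which the following holds with probability tending to one. The minimiser of POCC's objective has identical heads, and every readout of them has $\mathcal E>c\,\bar d$.*

**A Fixed Imprecision Level.** A readout can also limit its losses by smoothing. The next result accounts for this. Let $V_m(K,L,\varepsilon)$ be the infimum of all $v$ for which some $m$-head learner, given $\varepsilon$, has $\mathbb P(\mathcal E>v)\to0$ on every finite problem of range $L$ with $\bar d\le\varepsilon$. We allow $L=\infty$, meaning positive predictions with no logit bound.

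**Theorem 8 (Bounded or Unbounded Logits).** *For $m,K\ge2$, $0<L\le\infty$ and $0<\varepsilon\le1/2$,*
$$
\Big|\frac{V_m(K,L,\varepsilon)}{\varepsilon}-\frac{\min\{L,\log(1/\varepsilon)\}}{m+1}\Big|\le c_{m,K}+2 .
$$

Without a logit bound, the optimal penalty is thus $(1+o(1))\,\varepsilon\log(1/\varepsilon)/(m+1)$ as $\varepsilon\to0$ with $m$ and $K$ fixed.

**Practical Labels.** The main separation also holds for the labels that Wang and Chau use.

**Proposition 9 (Labels Built from Reference Distributions).** *Allow only labels constructed as in (5). Fix $m,K\ge2$ and let $L\to\infty$. Then $\Pi_m/L\to1/(m+1)$. If $K\ge m+2$, then also $\Pi_m^{\rm mix}/L\to1$.*

**Discussion.** The table gives the limit of the optimal high-probability coefficient divided by $L$, for two heads, general labels and fixed $K\ge3$. Only the combined change of objective and readout improves it. The proofs are in Appendices B.3–B.7.

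| | Best mixture | Best readout |
|---|:---:|:---:|
| Pessimistic and optimistic heads | $1$ | $1$ |
| Best training rule | $1$ | $\mathbf{1/3}$ |

## 6 Conclusion and Future Work

Under coverage, $m\ge2$ freely chosen heads reduce the imprecision coefficient from $L$ to $L/(m+1)+O(\log(mK))$. No high-probability guarantee has a smaller leading constant. The reduction comes from training the heads to disagree on imprecise labels and using that disagreement to protect all classes at once.

**Limitations and Future Work.** Our upper bounds require that any head can be replaced by any comparator. This holds for separate networks and for heads on a fixed backbone. Wang and Chau's theorem also allows coupled heads. At that generality no improvement is possible, because the coupling may force identical heads and $\Pi_1=L$.

We have not determined the optimal additive terms, so our results are informative mainly when $L$ is large compared with them. The objective (3) is non-convex, and we make no claim about optimisation or empirical performance. It would be useful to know whether the $\log m$ term can be removed, and what survives when coverage holds only approximately.

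## References

- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
- M. Caprio, M. Sultana, E. Elia and F. Cuzzolin. Credal learning theory. arXiv:2402.00957, 2024.
- Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 2020.
- G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 1954.
- C. Genest and J. Zidek. Combining probability distributions: a critique and an annotated bibliography. *Statistical Science*, 1986.
- S. Goldwasser, A. T. Kalai, Y. T. Kalai and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
- T. Heskes. Selecting weighting factors in logarithmic opinion pools. *NIPS 10*, 1998.
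- E. Hüllermeier. Learning from imprecise and fuzzy observations: data disambiguation through generalized loss minimization. *International Journal of Approximate Reasoning*, 2014.
- Y. Lee, H. Yao and C. Finn. Diversify and disambiguate: out-of-distribution robustness via disagreement. *ICLR*, 2023.
- J. Lienen and E. Hüllermeier. Credal self-supervised learning. *NeurIPS*, 2021.
- G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- M. Pagliardini, M. Jaggi, F. Fleuret and S. P. Karimireddy. Agree to disagree: diversity through disagreement for better transferability. *ICLR*, 2023.
- R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
- S. H. Tung. On lower and upper bounds of the difference between the arithmetic and the geometric mean. *Mathematics of Computation*, 1975.
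- V. Venkatesh, E. Hüllermeier, B. Bischl and M. Rezaei. Structured credal learning. arXiv:2603.14070, 2026.
- K. Wang and S. L. Chau. Epistemic learning from imprecise annotation. arXiv:2609.34285, 2026.

## Appendix A. Related Work

The setting, the coverage assumption and the form of the risk bound are due to Wang and Chau (2026). The optimistic loss comes from superset learning (Hüllermeier, 2014). Caprio et al. (2024) and Venkatesh et al. (2026) study guarantees in terms of the diameter of a credal set of data distributions, rather than the effect of the number of heads.

Predicting only under unanimity goes back to Rivest and Sloan (1988). Rejectron (Goldwasser et al., 2020) adds at most $1/\epsilon$ classifiers to reach test error $\epsilon$ on the points it does not reject, which anticipates a $1/m$ dependence for zero–one loss with abstention. Pagliardini et al. (2023) and Lee et al. (2023) reward disagreement on unlabelled data in deep ensembles. Blanc (2026) shows that mixtures of class members are suboptimal for zero–one loss under adversarial noise.

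Several proof ingredients are classical:

- Geometric pooling is surveyed by Genest and Zidek (1986), and its gain from disagreement appears in Heskes (1998).
- The refinement of AM–GM in Lemma 10 appears in Tung (1975).
- Summing over single replacements is the usual analysis of interchange heuristics (Nemhauser et al., 1978).
- Answering a mixed strategy by independent draws from it is used for stable lotteries by Cheng et al. (2020).

To our knowledge, the loss (3), the floor in (4), the link between them in Lemmas 10 and 11, and the resulting constants are new.

## Appendix B. Proofs

### B.1 Proof of Proposition 2

Since $Q=\alpha e_y+(1-\alpha)\Delta$, we have
$$
\underline Q(A)=\alpha\mathbf 1[y\in A]+(1-\alpha)\mathbf 1[A=\mathcal Y].
$$
Now $y\in A_p(t)$ exactly when $t<-\log p_y$, and $A_p(t)=\mathcal Y$ exactly when $t<-\log\max_kp_k$. Integrating gives the first equality. The second holds because $\ell(p,\cdot)$ is linear and is minimised by placing the free mass on a most probable class. ∎

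### B.2 Proof of Theorem 4

#### B.2.1 Setup

As in (2), the relevant suprema are assumed measurable. The three lemmas below concern one input. Fix a label $Q$ with $d=d(Q)$, and predictions $T=(p_1,\dots,p_{m+1})$ with classwise losses at most $B$. The heads are $S=(p_1,\dots,p_m)$ and the comparator is $p_{m+1}$.

Write $A_i=A_{p_i}(t)$, let $T_{-i}$ be $T$ without $p_i$, and put
$$
G_i=\sigma(T)-\sigma(T_{-i}).
$$
Thus $G_i$ is the length of the set of levels at which $i$ is the *sole dissenter*: the other $m$ sets coincide and $A_i$ differs from them.

A level has at most one sole dissenter. Indeed, suppose $i\ne i'$ both were, and choose a third index $l$, which exists since $m\ge2$. The property for $i$ gives $A_{i'}=A_l$, while the property for $i'$ gives $A_{i'}\ne A_l$. All the sets are empty for $t\ge B$, so
$$
\sum_{i=1}^{m+1}G_i\le B.\tag{A1}
$$

Let $\gamma$ be the floor of $S$ and let $\Lambda=-\log\gamma$. By (4), the pool's loss on class $k$ is $\frac1m\sum_{i\le m}\min\{-\log p_{ik},\Lambda\}$. Hence
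$$
\ell(\operatorname{Pool}(S),q)=\frac1m\sum_{i=1}^m\int_0^\Lambda q(A_i)\,dt.\tag{A2}
$$

#### B.2.2 Elementary Ingredients

**Lemma 10 (Few Contested Levels Survive the Floor).** *The levels in $[0,\Lambda]$ that are contested in $S$ have total length at most $\log(2mK^2)$.*

*Proof.* For $i\le m$ put $y_{ik}=\max\{p_{ik},\gamma\}$, and let $u_k=\max_i\sqrt{y_{ik}}$ and $v_k=\min_i\sqrt{y_{ik}}$.

Among $y_{1k},\dots,y_{mk}$, replace a largest and a smallest entry, at distinct indices, by $u_kv_k$ each. The product is unchanged and the sum falls by $(u_k-v_k)^2$. The AM–GM inequality gives
$$
\operatorname{Pool}(S)_k\le\frac1m\sum_{i=1}^my_{ik}-\frac{(u_k-v_k)^2}{m}.
$$
Sum over $k$. The left side sums to one, and $\sum_ky_{ik}\le1+K\gamma$. Therefore $\sum_k(u_k-v_k)^2\le mK\gamma$, and Cauchy–Schwarz gives
$$
\sum_k(u_k-v_k)\le K\sqrt{m\gamma}.
$$

If $t\le\Lambda$ is contested, then $e^{-t}\ge\gamma$ and $\min_ip_{ik}<e^{-t}\le\max_ip_{ik}$ for some $k$. So $s=e^{-t/2}$ lies in $U=\bigcup_k[v_k,u_k]$. This set is contained in $[\sqrt\gamma,\infty)$ and has length at most $K\sqrt{m\gamma}$. Since $|dt|=2\,ds/s$ and $1/s$ decreases, the length in question is at most
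$$
\int_U\frac{2\,ds}{s}\le\int_{\sqrt\gamma}^{\sqrt\gamma+K\sqrt{m\gamma}}\frac{2\,ds}{s}=2\log(1+K\sqrt m).
$$
Finally, $(1+K\sqrt m)^2\le2mK^2$ because $K\sqrt m\ge2\sqrt2$. ∎

**Lemma 11 (Pointwise Regret).** *For every $q\in Q$,*
$$
\ell(\operatorname{Pool}(S),q)-\ell(p_{m+1},q)\le W+d\log(2mK^2),
$$
*where*
$$
W=\frac1m\sum_{i=1}^m\lambda_Q(p_i)-\lambda_Q(p_{m+1})+d\,G_{m+1}.
$$

*Proof.* For each $i\le m$ and $t\ge0$, we claim that
$$
\mathbf 1[t\le\Lambda]\,q(A_i)-q(A_{m+1})\le\underline Q(A_i)-\underline Q(A_{m+1})+d\,\mathbf 1[t\le\Lambda,\ A_i\ne A_{m+1}].
$$
There are three cases.

- If $t>\Lambda$, use $\underline Q(A_i)\ge0$ and $q(A_{m+1})\ge\underline Q(A_{m+1})$.
- If $t\le\Lambda$ and $A_i=A_{m+1}$, both sides are zero.
- If $t\le\Lambda$ and $A_i\ne A_{m+1}$, apply (1) to both sets.

At a level with $A_i\ne A_{m+1}$, either the level is contested in $S$ or $m+1$ is the sole dissenter. By Lemma 10, the last indicator therefore integrates to at most $\log(2mK^2)+G_{m+1}$. Integrate over $t$, average over $i$, and use (A2). ∎

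**Lemma 12 (Exchange Identity).**
$$
W=\sum_{i=1}^m\big[j_Q(S)-j_Q(T_{-i})\big]+\frac{d}{m+1}\sum_{i=1}^{m+1}G_i .
$$
*The identity remains true if $\lambda_Q$ and $\sigma$ are replaced by any other functions in the definitions of $j_Q$, $G_i$ and $W$.*

*Proof.* Since $S=T_{-(m+1)}$, we have $\sigma(T_{-i})-\sigma(S)=G_{m+1}-G_i$. So for $i\le m$,
$$
j_Q(S)-j_Q(T_{-i})=\frac{\lambda_Q(p_i)-\lambda_Q(p_{m+1})}{m}+\frac{d}{m+1}(G_{m+1}-G_i).
$$
Sum over $i\le m$ and use $\sum_{i\le m}(G_{m+1}-G_i)=(m+1)G_{m+1}-\sum_{i\le m+1}G_i$. ∎

#### B.2.3 Proof of the Generalisation Bound

***Step 1: a population inequality.*** Let $J$ be the population version of $\widehat J_n$. Fix $\mathbf f\in\mathcal F^m$ and $f\in\mathcal F$, and let $\mathbf f^{i\to f}$ be $\mathbf f$ with its $i$-th head replaced by $f$.

At each input, apply Lemmas 11 and 12 with $p_{m+1}=f(x)$ and $q=p_0(x)$, as coverage allows. Using (A1) and the symmetry of $j_Q$ in the heads, and then integrating, we obtain
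$$
R_0(\operatorname{Pool}(\mathbf f))-R_0(f)\le\sum_{i=1}^m\big[J(\mathbf f)-J(\mathbf f^{i\to f})\big]+\Big(\frac{B}{m+1}+\log(2mK^2)\Big)\bar d.\tag{A3}
$$

***Step 2: uniform convergence.*** The functions in $\mathcal J$ take values in $[-B/3,B]$. Symmetrisation and McDiarmid's inequality (Bartlett and Mendelson, 2002) give, with probability at least $1-\delta$,
$$
\sup_{\mathcal F^m}|J-\widehat J_n|\le2\mathfrak R_n(\mathcal J)+\frac{4B}{3}\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

***Step 3: stability of the trained heads.*** For the trained tuple, each bracket in (A3) is at most $\eta_n+2\sup|J-\widehat J_n|$, simultaneously for all $f$. Taking the supremum over $f\in\mathcal F$ proves (6). For $B=L+\log K$, use $\frac{\log K}{m+1}\le\log K$. ∎

### B.3 Proof of Theorem 5

#### B.3.1 A Family of Problems

Put $Z=e^L+K-1$. Let $a^{(k)}$ give probability $e^L/Z$ to class $k$ and $1/Z$ to each other class. Write $a=a^{(1)}$ and $b=a^{(2)}$. Their total-variation distance is $\tau=(e^L-1)/Z$, and
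$$
\mathrm{KL}(a\|b)=\mathrm{KL}(b\|a)=L\tau.
$$

Given $N\ge2$, a distribution $\mu$ on $\{a,b\}^N$ and $\pi\in(0,1/2]$, define a class $\mathcal F=\{f_1,\dots,f_N\}$ on the following inputs.

- Two *anchors* $x_a$ and $x_b$ have mass $(1-\pi)/2$ each and labels $\{a\}$ and $\{b\}$. Every $f_i$ predicts $a$ at $x_a$ and $b$ at $x_b$.
- Each *word* $w\in\{a,b\}^N$ has mass $\pi\mu(w)$, and its label is the segment $[a,b]$. We set $f_i(w)=w_i$.

The truth is $p_0=f_\theta$ for an index $\theta$. Coverage holds, $\bar d=\pi\tau$, and the law of the sample does not depend on $\theta$. For a non-empty set $I$ of indices, let
$$
M(I,\theta)=\mu\{w:\ w_i\ne w_\theta\text{ for all }i\in I\}.
$$

**Lemma 13 (An Omitted Predictor).** *Every readout of heads with index set $I$ has $\mathcal E\ge0$ and*
$$
\mathcal E\ge\pi M(I,\theta)\big[L\tau-\log(1+4\pi e^L)\big].
$$

*Proof.* Since $p_0\in\mathcal F$, we have $\mathcal E(g)=\mathbb E\,\mathrm{KL}(f_\theta(X)\|g(X))$. So every input contributes a non-negative amount.

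For $u>0$ and $v\ge0$, the function $r\mapsto u\,\mathrm{KL}(a\|r)+v\,\mathrm{KL}(b\|r)$ is minimised at $r^*=(ua+vb)/(u+v)$. Since $b\le e^La$ coordinatewise, $r^*\le(1+ve^L/u)\,a$. Hence, for every $r\in\Delta$,
$$
u\,\mathrm{KL}(a\|r)+v\,\mathrm{KL}(b\|r)\ge v\,\mathrm{KL}(b\|r^*)\ge v\big[\mathrm{KL}(b\|a)-\log(1+ve^L/u)\big].\tag{A4}
$$

The readout makes the same prediction $\Psi(a,\dots,a)$ at $x_a$ and at every word with $w_i=a$ for all $i\in I$ and $w_\theta=b$. Apply (A4) with $u\ge1/4$ the mass of $x_a$ and $v\le\pi$ the mass of these words. Repeat with $a$ and $b$ exchanged. The two groups of inputs are disjoint, and the two values of $v$ sum to $\pi M(I,\theta)$. ∎

We will repeatedly use one counting fact. A learner selects at most $m$ of the $N$ indices, so for each $n$ some index is omitted with probability at least $1-m/N$. One index $\theta$ has this property for infinitely many $n$. As the sample does not depend on $\theta$, we may take this index as the truth.

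#### B.3.2 The Four Bounds

***Step 1: lower bounds on $\Pi_m$.*** Take $N=m+1$, and let $\mu$ be uniform on the words with exactly one $b$. If $\theta\notin I$, then $M(I,\theta)\ge1/(m+1)$, and $M(I,\theta)=1$ when $m=1$. Lemma 13 and the counting fact give, for small $\pi$,
$$
\Pi_m\ge\frac1{m+1}\Big[L-\frac{\log(1+4\pi e^L)}{\tau}\Big],
$$
with the factor $1/(m+1)$ replaced by $1$ when $m=1$. Let $\pi\to0$.

***Step 2: upper bounds on $\Pi_m$.*** For $m\ge2$, apply Theorem 4 to an exact minimiser of $\widehat J_n$.

For $m=1$ we use Wang and Chau's bound on the ambiguity gap. If $f$ has range $L$, the upper risk $R_-(f)=\mathbb E\max_{q\in Q(X)}\ell(f(X),q)$ satisfies $R_0(f)\le R_-(f)\le R_0(f)+L\bar d$. Minimising the empirical upper risk over a finite class therefore gives $\Pi_1\le L$.

***Step 3: the lower bound on $\Pi^{\mathbb E}_m$.*** Let the letters of $w$ be independent and equal to $b$ with probability $s$, where $s$ attains $\beta_m$. If $\theta\notin I$ and $|I|\le m$, then
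$$
M(I,\theta)=s^{|I|}(1-s)+s(1-s)^{|I|}\ge\beta_m.
$$
Since $\mathcal E\ge0$ always, Lemma 13 and the counting fact give $\Pi^{\mathbb E}_m\ge(1-m/N)\beta_mL$ after letting $\pi\to0$. Now let $N\to\infty$.

***Step 4: the upper bound on $\Pi^{\mathbb E}_m$.*** Put $\varphi(s)=s^m(1-s)$. We first show that $\sum_A\varphi(\nu_A)\le\beta_m$ for every finite probability vector $\nu$.

If $\nu$ has at least three atoms, its two smallest atoms satisfy $s+s'\le2/3$. Merging them does not decrease the sum:

- For $m\ge3$, the function $\varphi(s)/s$ increases on $(0,2/3]$.
- For $m=2$, we have $\varphi(s+s')-\varphi(s)-\varphi(s')=ss'(2-3s-3s')\ge0$.

So it suffices to consider two atoms, where the claim is the definition of $\beta_m$.

Let $\widehat W(\mathbf f,f)$ be the sample mean of $W$ for heads $\mathbf f$ and comparator $f$, and let $\widehat d$ be the mean sample diameter. Draw all $m+1$ predictors independently from an arbitrary distribution on $\mathcal F$. The terms involving $\lambda_Q$ cancel in expectation. At each input and level, the comparator is the sole dissenter with probability $\sum_A\varphi(\nu_A)\le\beta_m$, where $\nu$ is the law of its level set. So the expectation of $\widehat W$ is at most $\beta_mB\widehat d$, with $B=L+\log K$.

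Every mixed strategy over comparators thus has a reply of value at most $\beta_mB\widehat d$. By von Neumann's minimax theorem, a single distribution on $\mathcal F^m$ satisfies $\mathbb E_{\mathbf f}\widehat W(\mathbf f,f)\le\beta_mB\widehat d$ for all $f\in\mathcal F$.

Draw the heads from this distribution and pool them. As $\mathcal F$ is finite and $W$ is bounded, the largest deviation of $\widehat W$ from its population value tends to zero in mean. Lemma 11 then gives
$$
\limsup_n\mathbb E\,\mathcal E\le\big(\beta_mB+\log(2mK^2)\big)\bar d\le(\beta_mL+c_{m,K})\bar d.\qquad∎
$$

### B.4 Proof of Theorem 6

***Step 1: lower bounds.*** Let $N=\max\{K,m+1\}$. Inputs are uniform on $\mathbb Z_N$ and every label is $\Delta$, so $\bar d=1$. For $i,x\in\mathbb Z_N$, let $k(i,x)$ be the residue of $i-x$ if it lies in $\{1,\dots,K-1\}$, and $K$ otherwise. Put
$$
f_i(x)=a^{(k(i,x))},\qquad p_0(x)=e_{k(\theta,x)}.
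$$
The predictor $f_\theta$ gives the true class probability $e^L/Z$, which no mixture exceeds. At an input where no selected head favours the true class, every mixture gives it $1/Z$ and so loses exactly $L$ more.

Suppose that $\theta$ is omitted. If $m<K$, then $N=K$ and every input is of this kind. If $m\ge K$, at least $K-1$ of the $m+1$ inputs are, namely those with $k(\theta,x)<K$. The counting fact gives both lower bounds.

***Step 2: the upper bound $L$.*** Repeat $m$ times the single head from Step 2 of B.3.2.

***Step 3: the upper bound for $m\ge K$.*** Train with (3), replacing $\lambda_Q$ and $\sigma$ by
$$
\lambda'(p)=-\sum_k\underline Q(\{k\})\log p_k,\qquad\sigma'(S)=\sum_k\max_i\log p_{ik}.
$$
Predict $g=\frac1m\sum_{i\le m}p_i$. The quantities $G_i$ become
$$
G_i'=\sum_k\big(\log p_{ik}-\max_{l\ne i}\log p_{lk}\big)_+ .
$$
For each class we have two bounds:
$$
\log\frac{p_{m+1,k}}{g_k}\le\log p_{m+1,k}-\frac1m\sum_{i\le m}\log p_{ik},
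$$
$$
\log\frac{p_{m+1,k}}{g_k}\le\big(\log p_{m+1,k}-\max_{i\le m}\log p_{ik}\big)_++\log m.
$$
For $q\in Q$, weight the first by $\underline Q(\{k\})$ and the second by $q_k-\underline Q(\{k\})\in[0,d]$. Summing over $k$ gives
$$
\ell(g,q)-\ell(p_{m+1},q)\le\frac1m\sum_{i\le m}\lambda'(p_i)-\lambda'(p_{m+1})+d\,G'_{m+1}+dK\log m .
$$

The sum $\sum_iG'_i$ adds up, over classes, the gap between the two largest log-probabilities. Each gap is at most $B=L+\log K$. Since $m+1>K$, two predictors share a most probable class, and that class has gap at most $\log K$. Hence
$$
\sum_iG_i'\le(K-1)L+K\log K.
$$
Lemma 12 and the argument of B.2.3, applied to this bounded loss on a finite class, give the coefficient
$$
\frac{(K-1)L+K\log K}{m+1}+K\log m\le\frac{K-1}{m+1}L+(K+1)\log m.\qquad∎
$$

### B.5 Proof of Proposition 7

Use B.3.1 with $N=2$, $\theta=2$, and $\mu$ concentrated on the word $(a,b)$. For $0<\rho<1/Z$, enlarge the label of this word to
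$$
\{a+s(e_1-e_2):-\tau\le s\le\rho\}.
$$
This set contains $b$, and now $\bar d=\pi(\tau+\rho)$.

Let $H=\ell(a,a)=\ell(b,b)$. Over this label, the loss of $f_1$ ranges over $[H-\rho L,\ H+\tau L]$ and the loss of $f_2$ over $[H,\ H+(\tau+\rho)L]$. So $f_1$ is strictly better at both endpoints, and the two predictors coincide on the anchors.

Once the word has been sampled, both POCC heads equal $f_1$. Lemma 13 does not depend on the labels, and with $M(\{1\},2)=1$ it gives
$$
\frac{\mathcal E}{\bar d}\ge\frac{L\tau-\log(1+4\pi e^L)}{\tau+\rho}.
$$
This exceeds $c$ when $\pi$ and $\rho$ are small. ∎

### B.6 Proof of Theorem 8

Write $L_*=\min\{L,\log(1/\varepsilon)\}$.

***Step 1: upper bound.*** If $L_*=L$, apply Theorem 4. Otherwise apply it to the smoothed class with coordinates $(1-\varepsilon)f_k+\varepsilon/K$, treating the smoothing as part of the readout. This class has $B=L_*+\log K$. Smoothing raises each risk by at most $-\log(1-\varepsilon)\le2\varepsilon$. In both cases,
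$$
V_m\le\varepsilon\Big(\frac{L_*}{m+1}+c_{m,K}+2\Big).
$$

***Step 2: lower bound.*** Use the problem from Step 1 of B.3.2 with range $L_*$ and $\pi=\varepsilon$. Then $\bar d\le\varepsilon$ and $\pi e^{L_*}\le1$. Lemma 13 and the counting fact give
$$
V_m\ge\frac{\varepsilon\,(L_*\tau-\log5)}{m+1}.
$$
Moreover,
$$
L_*(1-\tau)=\frac{KL_*}{e^{L_*}+K-1}\le\min\{L_*,KL_*e^{-L_*}\}\le1+\log K,
$$
where the last step uses that $se^{-s}$ decreases for $s\ge1$. Thus $V_m/\varepsilon\ge(L_*-\log(5eK))/(m+1)$, which implies the claim. ∎

### B.7 Proof of Proposition 9

The upper bounds follow from Theorems 5 and 6. For the lower bounds, put $b^{(k)}=(2a+a^{(k)})/3$ for $k\ge2$. Each $b^{(k)}$ has range $L$ and satisfies $b^{(k)}\le e^La$. Its most probable class is $1$, with probability $\alpha=2/3+O(e^{-L})$, and it gives class $k$ probability $1/3+O(e^{-L})$. Hence $\mathrm{KL}(b^{(k)}\|a)=L/3-O(1)$.

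***Step 1: arbitrary readouts.*** Let $\pi=Le^{-L}$. Take an anchor of mass $1-\pi$, labelled by (5) from the reference $a$. Take further inputs $x_1,\dots,x_{m+1}$ of mass $\pi/(m+1)$ each, labelled by (5) from the reference $b^{(2)}$.

Let $f_i$ predict $b^{(2)}$ at $x_i$ and $a$ elsewhere, and let $p_0=f_\theta$. Coverage holds, and
$$
\bar d=(1-\pi)\frac{K-1}{Z}+\pi(1-\alpha)=\pi\Big(\frac13+o(1)\Big).
$$
If $\theta$ is omitted, the readout makes the same prediction at $x_\theta$ and at the anchor. Inequality (A4), with $b^{(2)}$ in place of $b$, gives
$$
\mathcal E\ge\frac{\pi}{m+1}\Big(\frac L3-O(\log L)\Big).
$$
The counting fact yields $\Pi_m\ge(1-o(1))L/(m+1)$.

***Step 2: mixtures.*** Take one input with label $Q_{\alpha,1}$, the class $\{b^{(2)},\dots,b^{(K)}\}$ of $K-1>m$ predictors, and $p_0=b^{(\theta)}$. If $\theta$ is omitted, every mixture gives class $\theta$ probability $1/Z$. The entropy of $p_0$ is at most $\log K$, so
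$$
\mathcal E\ge b^{(\theta)}_\theta\log Z-\log K=\frac L3-O(1).
$$
Since $\bar d=1/3+o(1)$, the counting fact yields $\Pi_m^{\rm mix}\ge(1-o(1))L$. ∎
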